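# A counting proof of the spectral-norm generalization bound for graph convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for graph convolutional networks (GCNs) compare a network's test error with its margin loss on the training set. Sales, in work with Harvey and Liao, obtained such a bound from PAC-Bayes theory and random matrix theory. The setting is i.i.d. graph classification with bounded node features, using ReLU GCNs with normalized adjacency, mean readout, and all layer dimensions at most $h$.

We give a short proof that uses neither theory. We subtract rank-one matrices from the weights greedily, count the possible outcomes, and apply Hoeffding's inequality. The resulting bound has explicit constants and holds for all margins at once. For each fixed margin it implies Sales's theorem, and it replaces the factor $d(h+\ln l)$ in that theorem by $h$, where $d$ bounds the degrees and $l$ is the depth.

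## Lay Summary

A model that classifies its training examples confidently still classifies them correctly after a small change to its weights. A rough description of the weights is therefore enough to assess it. We build such a description from simple pieces, one at a time. There are few short descriptions, so with enough data none of them is likely to look good by luck.

# 1 The learning task for graphs

## 1.1 Preliminaries

We use the setting of [1, 2]. An example is a triple $z=(X,A,y)$, where:

- $A$ is the adjacency matrix of a simple undirected graph on $n$ nodes, and $n$ may vary between examples;
- $X\in\mathbb R^{n\times h_0}$ holds the node features, and each row has Euclidean norm at most $B$;
- $y\in\{1,\dots,K\}$ is the label, with $K\ge2$.

The training set $S$ consists of $m$ independent examples from a distribution $\mathcal D$. For a set $E$ of examples, $\mathcal D(E)$ is its probability and $S(E)$ is the fraction of training examples in it.

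We write $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\|PMQ\|_F\le\|P\|_2\|M\|_F\|Q\|_2$.

## 1.2 Definition of the model

Let $\tilde A=A+I$, let $D$ be the diagonal matrix of its row sums, and put $\tilde L=D^{-1/2}\tilde AD^{-1/2}$. Let $d\ge1$ be an upper bound on the node degrees. An $l$-layer GCN with weights $w=(W_1,\dots,W_l)$ computes

$$
H_0=X,\qquad H_i=\mathrm{ReLU}(\tilde LH_{i-1}W_i)\quad(1\le i<l),\qquad f_w(X,A)=\tfrac1n\mathbf 1_nH_{l-1}W_l .
$$

Here $\mathbf 1_n$ is the all-ones row vector, $W_i\in\mathbb R^{h_{i-1}\times h_i}$ and $h_l=K$. As in [1, 2], every weight matrix has at most $h$ rows and at most $h$ columns.

We use two norms on weights:

$$
\|w\|=\max_i\|W_i\|_2,\qquad |w|_2^2=\sum_i\|W_i\|_F^2 .
$$

The second comes from the entrywise inner product $\langle\cdot,\cdot\rangle$. The bounds are stated in terms of

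$$
\Pi=\prod_{i=1}^l\|W_i\|_2,\qquad R=\sum_{i=1}^l\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.
$$

We read a ratio $0/0$ as $1$, so that $R\ge l$ always.

## 1.3 Margin loss

The margin of $w$ on $z$ is

$$
\mu_w(z)=f_w(X,A)[y]-\max_{j\ne y}f_w(X,A)[j].
$$

The true and empirical margin losses are $L_{\mathcal D,\gamma}(f_w)=\mathcal D(\mu_w\le\gamma)$ and $L_{S,\gamma}(f_w)=S(\mu_w\le\gamma)$.

# 2 Towards a simpler theory of GCN generalization

## 2.1 PAC-Bayes bounds

Neyshabur, Bhojanapalli and Srebro [3] bounded the generalization gap of ReLU networks by adding Gaussian noise to the weights and applying the PAC-Bayes theorem. Liao, Urtasun and Zemel [2] extended the method to GCNs, with a factor $d^{l-1}h\ln(lh)$ under the square root. The main theorem of Sales's thesis reduces this factor to $d(h+\ln l)$.

**Theorem 2.1** (Theorem 9.1 in [1]). *In the setting of Section 1, fix $B>0$, $l>1$, a margin $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $w$ satisfies*

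$$
L_{\mathcal D,0}(f_w)\le L_{S,\gamma}(f_w)+O\!\left(\sqrt{\frac{B^2dl^2(h+\ln l)\,\Pi^2R+\ln(m/\delta)}{\gamma^2m}}\right).\tag{2.1}
$$

The proof in [1] combines a perturbation bound, the PAC-Bayes theorem in the derandomized form of [3], a Gaussian KL computation, and a tail bound for the norm of a random matrix. The variance of the prior must be chosen before training, so the argument is then repeated over a grid of possible weight norms.

Later work removed the degree. Ju, Li, Sharma and Zhang [4] did so for smooth activations and losses. Sun and Lin [5] did so for ReLU GCNs, with the factor $h\ln(lh)$, by measuring node representations in the Frobenius norm. We use their idea in Section 3.1. Yi [6] states refinements without the factor $\ln(lh)$, derived using Jacobians, anisotropic Gaussian posteriors and the Hanson–Wright inequality. All of these arguments are PAC-Bayesian.

## 2.2 Compression and covering

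The closest earlier method is that of Arora, Ge, Neyshabur and Zhang [7, Section 2.2]. They recover the bound of [3] by truncating singular values, rounding the remaining factors, and counting. Rounding costs a logarithmic factor, which (2.1) does not allow. The spectral-norm cover of Wei and Ma [8, Appendix B.2] also carries a logarithm of the width.

Sharp covering numbers for a Frobenius ball in the spectral norm are known. Hinrichs, Prochno and Vybíral [9] derive them from Gelfand numbers and Carl's inequality, and also from nets on Stiefel manifolds. We do not claim that estimate as new.

Our contribution is a proof built on two simplifications.

- A greedy procedure performs truncation and rounding in one step and loses no logarithm. It is the energy-decrement argument of Frieze and Kannan [10], applied to a fixed finite set of rank-one matrices with step size one.
- We apply concentration to the event that *some* network in a ball of weights makes a mistake. This event involves no margin threshold, so no grid of scales is needed. It is an upper bracket in the sense of empirical process theory [11], and is related to the all-layer margin of [8].

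We also use the layer normalization of [3] and a weighted form of the Occam's razor union bound [12]. The only one of the cited results that we use without proof is the following.

**Theorem 2.2** (Hoeffding [13]). *For a fixed measurable set $E$ and $t>0$, we have $\Pr_S[\mathcal D(E)>S(E)+t]\le e^{-2mt^2}$.*

# 3 A counting proof of the GCN bound

**Theorem 3.1.** *In the setting of Section 1, let $B>0$, $l>1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, for all $w$ and all $\gamma>0$,*

$$
L_{\mathcal D,0}(f_w)\le L_{S,\gamma}(f_w)+\sqrt{\frac{2560\,B^2l^2h\,\Pi^2R}{\gamma^2m}+\frac{\ln(1/\delta)}{2m}} .\tag{3.1}
$$

Since $h\le d(h+\ln l)$, this gives Theorem 2.1 with implied constant $\max\{51,\gamma\}$. The fixed margin enters that constant only because (2.1) divides the confidence term by $\gamma^2$. Section 4.2 shows that no proof can remove this dependence for unbounded $\gamma$.

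The rest of this section proves Theorem 3.1.

## 3.1 A perturbation bound without the degree

**Lemma 3.2.** *For every example $z$ we have $|\mu_w(z)|\le2B\Pi$. If $\|w\|,\|w'\|\le b$, then*

$$
|\mu_w(z)-\mu_{w'}(z)|\le2Bl\,b^{l-1}\|w-w'\| .\tag{3.2}
$$

*Proof.* The matrix $\tilde L$ is symmetric, and for every vector $x$,

$$
|x^\top\tilde Lx|\le\sum_{i,j}\tilde A_{ij}\cdot\frac12\left(\frac{x_i^2}{D_{ii}}+\frac{x_j^2}{D_{jj}}\right)=|x|_2^2 .
$$

Hence $\|\tilde L\|_2\le1$.

Layer $i$ has the form $H\mapsto\phi_i(HW_i)$, where $\phi_i(M)=\mathrm{ReLU}(\tilde LM)$ for $i<l$ and $\phi_l(M)=\frac1n\mathbf 1_nM$. Each $\phi_i$ vanishes at $0$. In the Frobenius norm it is $1$-Lipschitz for $i<l$ and $n^{-1/2}$-Lipschitz for $i=l$. Since $\|X\|_F\le B\sqrt n$, we get $|f_w|_2\le B\Pi$.

Suppose $w$ and $w'$ differ only in layer $i$. The common input $H$ to that layer has $\|H\|_F\le B\sqrt n\,b^{i-1}$, so

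$$
\|HW_i-HW_i'\|_F\le B\sqrt n\,b^{i-1}\|w-w'\|.
$$

The rest of the network multiplies this distance by at most $b^{l-i}n^{-1/2}$. For general $w$ and $w'$, changing one layer at a time therefore gives $|f_w-f_{w'}|_2\le Bl\,b^{l-1}\|w-w'\|$.

Both claims follow, because the margin is a $2$-Lipschitz function of the output that vanishes at $0$. ∎

## 3.2 Approximating the weights by greedy subtraction

**Lemma 3.3.** *There are nonempty sets of weights $V_0,V_1,\dots$, depending only on the layer dimensions, with $|V_k|\le2^{k+l}9^{hk}$ and the following property. For every $w$ there are an integer $k\le|w|_2^2$ and a point $v\in V_k$ with $\|w-v\|\le4$.*

*Proof.* For each $s\le h$, fix a maximal set $N_s$ of unit vectors in $\mathbb R^s$ with pairwise distances at least $1$. The open balls of radius $1/2$ around these vectors are disjoint and lie in a ball of radius $3/2$, so $|N_s|\le3^s$. By maximality, every unit vector is within distance $1$ of $N_s$. Equivalently, for every $x\in\mathbb R^s$ some $p\in N_s$ has $p^\top x\ge|x|_2/2$.

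Let $M$ be an $s\times t$ matrix with $s,t\le h$, and take a unit vector $x$ with $|Mx|_2=\|M\|_2$. Some $p\in N_s$ has $p^\top Mx\ge\|M\|_2/2$, and so $|M^\top p|_2\ge\|M\|_2/2$. Some $q\in N_t$ then satisfies

$$
p^\top Mq\ge\|M\|_2/4 .\tag{3.3}
$$

Call a weight tuple an *atom* if one of its layers, say layer $i$, equals $pq^\top$ with $p\in N_{h_{i-1}}$ and $q\in N_{h_i}$, and its other layers are zero. Every atom $a$ has $|a|_2=1$.

Let $V_k$ be the set of sums of $k$ atoms, with repetition allowed and $V_0=\{0\}$. Such a sum is specified by the number of atoms in each layer and a list of $k$ pairs $(p,q)$. Thus

$$
|V_k|\le\binom{k+l-1}{k}9^{hk}\le2^{k+l}9^{hk}.
$$

Now start from the residual $r=w$. While $\|r\|>4$, inequality (3.3) provides an atom $a$ with $\langle r,a\rangle>1$, and we replace $r$ by $r-a$. At each step,

$$
|r-a|_2^2=|r|_2^2-2\langle r,a\rangle+1<|r|_2^2-1 .
$$

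The process therefore stops after $k\le|w|_2^2$ steps. The sum $v$ of the subtracted atoms lies in $V_k$ and satisfies $\|w-v\|\le4$. ∎

## 3.3 A probability bound for the approximations

For a weight tuple $v$, let $E_v$ be the set of examples on which some nearby network errs:

$$
E_v=\Big\{z:\ \min_{\|w'-v\|\le4}\mu_{w'}(z)\le0\Big\}.
$$

The minimum is over a compact set and is continuous in $X$ for each $(A,y)$, so $E_v$ is measurable. It does not depend on $S$.

For each $k\ge0$ and $v\in V_k$, apply Theorem 2.2 to $E_v$ with failure probability $\delta/(2^{k+1}|V_k|)$. These probabilities sum to $\delta$. Hence, with probability at least $1-\delta$,

$$
\mathcal D(E_v)\le S(E_v)+\sqrt{\frac{\ln(2^{k+1}|V_k|)+\ln(1/\delta)}{2m}}\qquad\text{for all }k\ge0,\ v\in V_k .\tag{3.4}
$$

## 3.4 Selecting the scale $\beta$

*Proof of Theorem 3.1.* Fix a training set satisfying (3.4), and take any $w$ and $\gamma>0$. If $\gamma\ge2B\Pi$, then $L_{S,\gamma}(f_w)=1$ by Lemma 3.2, and (3.1) holds. Otherwise every $W_i$ is nonzero, and we set

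$$
\beta=\frac{32\,lB\Pi}{\gamma}>16l,\qquad \bar W_i=\frac{\beta\,W_i}{\|W_i\|_2}.
$$

Then $\|\bar w\|=\beta$ and $|\bar w|_2^2=\beta^2R$. ReLU is positively homogeneous, so $\mu_{\bar w}=(\beta^l/\Pi)\,\mu_w$.

Lemma 3.3 gives $k\le\beta^2R$ and $v\in V_k$ with $\|\bar w-v\|\le4$. We claim that

$$
\{\mu_w\le0\}\subseteq E_v\subseteq\{\mu_w\le\gamma\}.\tag{3.5}
$$

For the first inclusion, take $w'=\bar w$ in the definition of $E_v$. For the second, suppose that $\mu_{w'}(z)\le0$ and $\|w'-v\|\le4$. Then $\|w'-\bar w\|\le8$. Using (3.2) with $b=\beta+8$, and $(1+8/\beta)^{l-1}\le e^{1/2}<2$, we get

$$
\mu_{\bar w}(z)\le16Bl(\beta+8)^{l-1}\le32Bl\,\beta^{l-1}=\frac{\beta^l}{\Pi}\,\gamma .
$$

Thus $\mu_w(z)\le\gamma$, which proves (3.5).

By (3.5), we have $L_{\mathcal D,0}(f_w)\le\mathcal D(E_v)$ and $S(E_v)\le L_{S,\gamma}(f_w)$. Each of $k$, $l$ and $1$ is at most $\beta^2R$, so

$$
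\ln(2^{k+1}|V_k|)\le(2k+l+1)\ln2+hk\ln9\le(4\ln2+\ln9)\,h\beta^2R\le5h\beta^2R .
$$

Substituting these three inequalities and the value of $\beta$ into (3.4) gives (3.1). ∎

# 4 Discussion

## 4.1 Comparison with the earlier proofs

The shortest earlier route to Theorem 2.1 that we know combines the perturbation lemma of [5] with the Gaussian argument of [1]. That route and ours share a perturbation bound and the normalization of the layers. The other steps compare as follows.

| Task | Earlier route | Section 3 |
|---|---|---|
| Concentration | PAC-Bayes theorem | Hoeffding's inequality and a union bound |
| Returning to the given network | Derandomization by conditioning the posterior | The inclusions (3.5) |
| Measuring complexity | Gaussian KL divergence and a random matrix tail bound | Counting greedy steps |
| Handling the unknown scale | A grid of priors and a further union bound | Choosing $\beta$ after seeing $w$ |

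The random matrix bound used in [1] is itself proved with nets of spheres, scalar concentration and a union bound [14, Theorem 4.4.5]. Here those tools, together with the greedy step, give the generalization bound directly.

The graph enters the proof only through $\|\tilde L\|_2\le1$. In particular, the proof is unchanged if the readout contains an extra factor $\tilde L$, as it does in equation (9.12) of [1].

## 4.2 The confidence term

The thesis treats $\gamma$ as fixed, and the PAC-Bayes inequality that it applies (its Theorem 6.2) has no factor $\gamma^{-2}$ on the confidence term. The following example shows that (2.1) cannot hold with a single constant for arbitrarily large $\gamma$. Our constant $\max\{51,\gamma\}$ is absolute on every bounded range of margins.

Take a one-node graph with feature $1$ and a label uniform on $\{1,2\}$. Let $l=h=K=2$, $B=d=1$, $W_1=(1)$ and $W_2=(2\gamma,0)$. Then $L_{\mathcal D,0}(f_w)=1/2$. With probability $2^{-m}$ every training label is $1$, and in that case $L_{S,\gamma}(f_w)=0$.

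Now choose $\delta=2^{-m-1}$ and $\gamma=m$. The gap equals $1/2$ with probability greater than $\delta$. However, $\Pi^2R=8\gamma^2$, so the square root in (2.1) is $O(m^{-1/2})$. The form (3.1) avoids this problem by keeping the confidence term separate.

# 5 Conclusion

The GCN bound of [1] follows from a Lipschitz estimate, a greedy approximation and one union bound. The same argument removes $d$, $\ln l$ and $\ln m$ from the statement and makes it uniform in the margin. It retains the product of spectral norms, so we make no claim that the bound is numerically small for trained networks.
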